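# FROM MATRIX NORMS TO VECTOR LENGTHS: A SIMPLER PROOF OF MUON'S CONTRACTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work bounds the one-step loss contraction of Muon on quadratics with Hessian $S\otimes H$ in terms of the *weighted spectral dispersion* of the error. The existing proof uses nuclear-norm submultiplicativity, spectral–nuclear duality, and an auxiliary polar decomposition that supplies a dual witness. We give a proof that needs none of the three. We bound the length of the gradient applied to one unit vector by the Cauchy–Schwarz inequality, and sum over the basis that already defines the Muon update. Together with the usual descent estimate, this proves the theorem in three displayed lines, with the same learning rate and constants and with no restriction on rank or shape. The proof also identifies the equality cases. The companion bounds for gradient descent and Adam follow from one change of variables.

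## 1 INTRODUCTION

Blockwise Hessian structure offers one account of why gradient descent (GD), Adam (Kingma & Ba, 2014), and Muon (Jordan et al., 2024) behave differently on imbalanced data. Anonymous (2026) supports this account with a one-step contraction bound for each optimizer on the quadratic $\frac12\operatorname{tr}(SXHX^\top)$. The GD and Adam bounds are condition-number estimates of the classical kind. The main theoretical result is the Muon bound, Theorem 3 of that paper. It shows that either $\kappa(S)$ or $\kappa(H)$ can be traded for a measure of how dispersed the singular values of the error are.

The substance of that theorem is a lower bound on the nuclear norm of the gradient $G=SXH$. The original proof first compares this norm with the nuclear norm of a second matrix. It then bounds the latter by duality, testing against the polar factor of a third matrix.

We show that the bound already holds *one direction at a time*. With $B=(X^\top SX)^{1/2}$, every unit vector $r$ satisfies

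$$\|Gr\|\;\ge\;\sqrt{\lambda_{\min}(S)}\,\|BHr\|\;\ge\;\sqrt{\lambda_{\min}(S)}\;r^\top BHr .$$

Summed over the right singular vectors of $G$, the left side is the nuclear norm and the right side gives the trace that appears in the theorem.

This paper contributes the following:

- **An elementary proof of the Muon bound.** We prove the full theorem from the definition of the update and inequalities between vectors. We do not even use the fact that the nuclear norm is a norm. The complete proof is in Appendix B.2.
- **Equality cases.** Reading the proof backwards shows exactly when each of the two Muon bounds is attained.
- **One argument for GD and Adam.** A single substitution gives both companion theorems, so all three contraction theorems are proved here.

Appendix A reviews earlier work and records which ideas are borrowed.

## 2 A QUADRATIC MODEL WITH A KRONECKER HESSIAN

**Loss and Gradient.** Let $S\in\mathbb R^{C\times C}$ and $H\in\mathbb R^{d\times d}$ be symmetric positive definite. For an error matrix $X\in\mathbb R^{C\times d}$, set

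$$f(X)=\tfrac12\operatorname{tr}(SXHX^\top),\qquad G=\nabla f(X)=SXH. \tag{1}$$

Multiplying out gives, for every scalar $\tau$ and every $Y\in\mathbb R^{C\times d}$,

$$f(X-\tau Y)=f(X)-\tau\operatorname{tr}(G^\top Y)+\tau^2f(Y). \tag{2}$$

Anonymous (2026) takes $S=\operatorname{diag}(s_1,\dots,s_C)$. We assume this only for GD and Adam. We write $X^+$ for the next iterate, $\|\cdot\|$ for the Euclidean length of a vector, and $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. Matrix square roots are positive semidefinite.

**Polar Factor.** Take a singular value decomposition $G=\sum_{\sigma_j>0}\sigma_ju_jr_j^\top$. Extend the $r_j$ to an orthonormal basis $r_1,\dots,r_d$ of $\mathbb R^d$, with $\sigma_j=0$ for the added vectors. By definition, $Q=\operatorname{polar}(G)=\sum_{\sigma_j>0}u_jr_j^\top$ and $\|G\|_*=\sum_j\sigma_j$. Orthonormality gives

$$\|G\|_*=\sum_{j=1}^d\|Gr_j\|=\operatorname{tr}(G^\top Q),\qquad \|Qv\|\le\|v\|\quad\text{for all }v\in\mathbb R^d. \tag{3}$$

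**Spectral Dispersion.** For an $n\times n$ matrix $A\succ0$ and a nonzero matrix $Z$ with $n$ columns, the dispersion of Anonymous (2026) is

$$\mathcal D_A(Z)=\frac{\operatorname{tr}(A)\,\operatorname{tr}(AZ^\top Z)}{\big[\operatorname{tr}\big(A(Z^\top Z)^{1/2}\big)\big]^2}. \tag{4}$$

Each trace pairs $A$ with a nonzero positive semidefinite matrix, so each is positive.

## 3 CONTRACTION BOUNDS FOR THE THREE OPTIMIZERS

Theorems 1–3 and Corollary 4 are due to Anonymous (2026), and we keep their numbers. All proofs are in Appendix B.

### 3.1 GD

The baseline rate involves both Hessian factors.

**Theorem 1** (GD contraction). *Let $S$ be diagonal, and let $X^+=X-\eta G$ with $\eta=[\lambda_{\max}(S)\lambda_{\max}(H)]^{-1}$. Then*

$$f(X^+)\le\left(1-\frac1{\kappa(S)\kappa(H)}\right)^2f(X).$$

### 3.2 ADAM

Let $S$ be diagonal and let $x_i^\top$ be row $i$ of $X$. Adam without first-moment momentum or a stability constant divides the row gradient $s_iHx_i$ entrywise by $\sqrt{\widehat v_i}$, where $\widehat v_i$ is its bias-corrected second moment. With $P_i=s_i^{-1}\operatorname{diag}(\sqrt{\widehat v_i})$, the step is

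$$x_i^+=x_i-\eta P_i^{-1}Hx_i. \tag{5}$$

**Theorem 2** (Adam contraction). *Assume $P_i\succ0$ for all $i$, and put $M_i=P_i^{-1/2}HP_i^{-1/2}$. Let $\Lambda_M$ and $\mu_M$ be the largest and smallest eigenvalues occurring among the $M_i$, and let $\kappa_M=\Lambda_M/\mu_M$. For $\eta=1/\Lambda_M$, the step (5) satisfies*

$$f(X^+)\le\left(1-\frac1{\kappa_M}\right)^2f(X).$$

The proof works for arbitrary positive definite $P_i$, and Theorem 1 is the case $P_i=s_i^{-1}I_d$.

### 3.3 MUON

The update under study is the polar step scaled by the nuclear norm (Carlson et al., 2015; Bernstein & Newhouse, 2024; Lau et al., 2025):

$$X^+=X-\eta\,\|G\|_*\,Q. \tag{6}$$

**Theorem 3** (Muon contraction). *Let $X\neq0$ and $\eta=[\min\{\lambda_{\max}(S)\operatorname{tr}(H),\ \lambda_{\max}(H)\operatorname{tr}(S)\}]^{-1}$. The step (6) satisfies*

$$f(X^+)\le\min\left\{1-\frac1{\kappa(S)\,\mathcal D_H(S^{1/2}X)},\ \ 1-\frac1{\kappa(H)\,\mathcal D_S(H^{1/2}X^\top)}\right\}f(X). \tag{7}$$

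Both the original proof and ours combine the standard descent estimate $f(X)-f(X^+)\ge\frac\eta2\|G\|_*^2$ with the inequality

$$\|G\|_*\ge\sqrt{\lambda_{\min}(S)}\,\operatorname{tr}(BH),\qquad B=(X^\top SX)^{1/2}, \tag{8}$$

and both obtain the second term of (7) by transposition. Some form of (8) is unavoidable. When $S=I_C$ and $X$ has full column rank, the descent estimate is an equality, and the first bound in (7) is equivalent to (8). The simplification lies in how (8) is proved, as Table 1 shows.

Table 1: What each proof of (8) uses. Here $Z=S^{1/2}X$.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Extract $\lambda_{\min}(S)$ | Nuclear-norm submultiplicativity | $y^\top S^2y\ge\lambda_{\min}(S)\,y^\top Sy$ |
| Introduce $B$ | The factor $\operatorname{polar}(Z)$, its spectral-norm bound, and $\operatorname{polar}(Z)^\top Z=B$ | The definition $B^2=X^\top SX$ |
| Reach the trace | Spectral–nuclear duality | Cauchy–Schwarz for two vectors |
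| Matrices whose singular values or vectors are used | $G$, $ZH$, $Z$ | $G$ |

The saving comes from summing last. Summing first leaves the nuclear norms of $G$ and $ZH$, which in general have different singular vectors, so comparing them takes a matrix-norm inequality. A trace, however, can be evaluated in any orthonormal basis. We can therefore stay in the basis of $G$ throughout, and zero singular values need no separate treatment.

For output-head training, where $S=I_C$, the theorem takes the following form.

**Corollary 4** (Equal block scales). *Let $S=I_C$, let $X$ have rank $d\le C$, and take $\eta=1/\operatorname{tr}(H)$ in (6). With $\kappa_2(X)=\sigma_{\max}(X)/\sigma_{\min}(X)$,*

$$f(X^+)\le\left(1-\frac1{\mathcal D_H(X)}\right)f(X)\le\left(1-\frac1{\kappa_2(X)}\right)f(X).$$

Because each inequality in our proof concerns vectors or scalars, its equality cases are easy to read off. This gives a supplement to the theorem.

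**Proposition 5.** *In Theorem 3, $f(X^+)/f(X)$ equals the first term of the minimum if and only if $S$ is a multiple of $I_C$, $X$ has rank $d$, and $X^\top X$ commutes with $H$. It equals the second term if and only if $H$ is a multiple of $I_d$, $X$ has rank $C$, and $XX^\top$ commutes with $S$.*

In head training, then, $1-1/\mathcal D_H(X)$ is the exact contraction factor precisely when the error has full column rank and its right singular vectors can be chosen as eigenvectors of $H$.

## 4 DISCUSSION AND CONCLUSION

Muon's dispersion bound follows from the descent estimate and $d$ applications of the Cauchy–Schwarz inequality, one for each right singular vector of the gradient. The argument needs no theory of matrix norms and no polar factor other than the one in the algorithm.

The original proof is already brief once its matrix-analytic tools are granted. Ours is as brief without them. We keep the original descent estimate and do not improve the rate. Like the original result, ours concerns exact gradients and exact polar factors, and does not cover momentum or Newton–Schulz approximations.

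## REFERENCES

Anonymous. From data imbalance to optimizer differences: A Hessian perspective. Manuscript under double-blind review for ICLR 2027, 2026.

Lukas Balles, Fabian Pedregosa, and Nicolas Le Roux. The geometry of sign gradient descent. *arXiv:2002.08056*, 2020.

Bernhard Baumgartner. An inequality for the trace of matrix products, using absolute values. *arXiv:1106.6189*, 2011.

Jeremy Bernstein and Laker Newhouse. Old optimizer, new norm: An anthology. *arXiv:2409.20325*, 2024.

David Carlson, Edo Collins, Ya-Ping Hsieh, Lawrence Carin, and Volkan Cevher. Preconditioned spectral descent for deep learning. *Advances in Neural Information Processing Systems*, 28, 2015.

Damek Davis and Dmitriy Drusvyatskiy. When do spectral gradient updates help in deep learning? *arXiv:2512.04299*, 2025.

Roger A. Horn and Charles R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

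Pratik Jawanpuria, Bhabatosh Garai, and Bamdev Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. *arXiv:2610.27747*, 2026.

Keller Jordan, Yuchen Jin, Vlado Boza, Jiacheng You, Franz Cesista, Laker Newhouse, and Jeremy Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024. URL https://kellerjordan.github.io/posts/muon/.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

Tim Tsz-Kit Lau, Qi Long, and Weijie Su. PolarGrad: A class of matrix-gradient optimizers from a unifying preconditioning perspective. *arXiv:2505.21799*, 2025.

Egor Shulgin, Sam Laing, Antonio Orvieto, and Peter Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. *arXiv:2610.30280*, 2026.

## APPENDIX CONTENTS

- A Related Work
- B Proofs of the Contraction Bounds
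  - B.1 GD and Adam: One Change of Variables
  - B.2 Muon: One Direction at a Time
  - B.3 Muon: Equal Block Scales and Equality Cases

## A RELATED WORK

**Spectral descent.** Carlson et al. (2015) and Bernstein & Newhouse (2024) derive (6) as steepest descent in the spectral norm. Pairing a descent estimate with a lower bound on the gradient is the usual route to linear rates for such methods (Balles et al., 2020; Lau et al., 2025). Davis & Drusvyatskiy (2025) give the descent estimate for least squares with a trace as the smoothness constant. Our descent estimate is this standard one, in the two-sided form used by Anonymous (2026).

**Muon on matrix quadratics.** The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 3 that we know. The dispersion (4), the statement of (8), and the use of transposition all come from that paper.

Two other papers treat the case $S=I_C$, in transposed notation. For full-rank errors, Shulgin et al. (2026) obtain the exact decrease $\|G\|_*^2/(2\operatorname{tr}H)$. They show that the relative decrease is at least $4\kappa_2(X)/(1+\kappa_2(X))^2$, which is sharper than the last bound in Corollary 4. They also give the exact dynamics for errors aligned with the eigenbasis of $H$, from which the "if" part of Proposition 5 can be recovered. Jawanpuria et al. (2026) prove linear convergence for every constant step $0<\eta<2/\operatorname{tr}(H)$, at a rate governed by $\lambda_{\min}(H)/\operatorname{tr}(H)$. These results do not cover the two-sided bound (7).

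**Trace inequalities.** Evaluating a trace in a singular basis and bounding each term by Cauchy–Schwarz is a classical device. It is the textbook proof of $|\operatorname{tr}M|\le\|M\|_*$, and Baumgartner (2011) likewise works in a singular basis on the way to the tracial Hölder inequality. Horn & Johnson (1991, Chapter 3) cover the general theory of singular value inequalities. Our observation is that evaluating the trace of $BH$ in the singular basis of a different matrix, $G$, replaces all three matrix-analytic steps of the original proof. The substitution in Appendix B.1 is the standard one for preconditioned gradient descent.

## B PROOFS OF THE CONTRACTION BOUNDS

We treat GD and Adam first, then Muon, then the consequences of the Muon bound. The proof of Theorem 3 relies only on Section 2.

### B.1 GD AND ADAM: ONE CHANGE OF VARIABLES

*Proof of Theorems 1 and 2.* Consider (5) with arbitrary $P_i\succ0$, and put $y_i=P_i^{1/2}x_i$ and $y_i^+=P_i^{1/2}x_i^+$. Then

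$$f(X)=\tfrac12\sum_is_i\,y_i^\top M_iy_i,\qquad y_i^+=(I-\eta M_i)y_i,$$

and $f(X^+)$ is the same sum with $y_i^+$ in place of $y_i$. In an orthonormal eigenbasis of $M_i$, the form $y_i^\top M_iy_i$ is a sum of nonnegative terms $\lambda c^2$, where $\lambda\in[\mu_M,\Lambda_M]$ is an eigenvalue and $c$ is the corresponding coordinate of $y_i$. The step multiplies each term by $(1-\lambda/\Lambda_M)^2\le(1-1/\kappa_M)^2$. This proves Theorem 2.

For $P_i=s_i^{-1}I_d$, the step (5) is GD and $M_i=s_iH$. Hence $\Lambda_M=\lambda_{\max}(S)\lambda_{\max}(H)$ and $\kappa_M=\kappa(S)\kappa(H)$, which gives Theorem 1. □

### B.2 MUON: ONE DIRECTION AT A TIME

*Proof of Theorem 3.* Replacing $(X,S,H)$ by $(X^\top,H,S)$ transposes $G$, $Q$, and $X^+$, preserves $\eta$ and the values of $f$, and exchanges the two terms of (7). It therefore suffices to prove the first bound. Let $B=(X^\top SX)^{1/2}$ and $\mu=\lambda_{\min}(S)$.

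For a unit vector $r$ and $y=XHr$, the inequality $S^2\succeq\mu S$ and Cauchy–Schwarz give

$$\|Gr\|^2=y^\top S^2y\;\ge\;\mu\,y^\top Sy=\mu\,\|BHr\|^2\;\ge\;\mu\,(r^\top BHr)^2. \tag{9}$$

Take square roots and sum over $r=r_1,\dots,r_d$. By (3), this yields $\|G\|_*\ge\sqrt\mu\,\operatorname{tr}(BH)>0$.

Let $h_1,\dots,h_d$ be the columns of $H^{1/2}$, so that $H=\sum_kh_kh_k^\top$. Since $Q$ does not lengthen vectors,

$$2f(Q)=\sum_k(Qh_k)^\top S(Qh_k)\;\le\;\lambda_{\max}(S)\sum_k\|h_k\|^2=\lambda_{\max}(S)\operatorname{tr}(H). \tag{10}$$

By the symmetry above, also $2f(Q)\le\lambda_{\max}(H)\operatorname{tr}(S)$, so $\eta f(Q)\le\frac12$. Now (2), (3), and $\eta\ge[\lambda_{\max}(S)\operatorname{tr}(H)]^{-1}$ give

$$f(X)-f(X^+)=\eta\|G\|_*^2\big(1-\eta f(Q)\big)\;\ge\;\frac\eta2\|G\|_*^2\;\ge\;\frac{[\operatorname{tr}(BH)]^2}{2\kappa(S)\operatorname{tr}(H)}=\frac{f(X)}{\kappa(S)\,\mathcal D_H(S^{1/2}X)}. \tag{11}$$

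The last equality is definition (4), because $2f(X)=\operatorname{tr}(HB^2)$. □

### B.3 MUON: EQUAL BLOCK SCALES AND EQUALITY CASES

We keep the notation of Appendix B.2.

*Proof of Corollary 4.* Here $\operatorname{tr}(H)\le C\lambda_{\max}(H)$, so the step size in Theorem 3 is $1/\operatorname{tr}(H)$, and the first inequality follows from (7). The eigenvalues of $B$ are the singular values of $X$, so $\sigma_{\min}(X)I\preceq B$ and $B^2\preceq\sigma_{\max}(X)B$. The map $K\mapsto\operatorname{tr}(HK)=\sum_kh_k^\top Kh_k$ preserves this order. Hence

$$\mathcal D_H(X)=\frac{\operatorname{tr}(H)}{\operatorname{tr}(HB)}\cdot\frac{\operatorname{tr}(HB^2)}{\operatorname{tr}(HB)}\le\frac{\sigma_{\max}(X)}{\sigma_{\min}(X)}.\qquad\square$$

*Proof of Proposition 5.* By symmetry, we need only treat the first term. Since $\|G\|_*>0$, equality holds throughout (11) exactly when

$$2f(Q)=\eta^{-1}=\lambda_{\max}(S)\operatorname{tr}(H)\qquad\text{and}\qquad\|G\|_*=\sqrt\mu\,\operatorname{tr}(BH). \tag{12}$$

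Suppose (12) holds. Then (10) is tight for each $h_k$, and both inequalities in (9) are tight for each $r_j$.

- Tightness of (10) gives $\|Qh_k\|=\|h_k\|$, so each $h_k$ lies in the span of the $r_j$ with $\sigma_j>0$. The $h_k$ span $\mathbb R^d$, so $G$ and $X$ have rank $d$. Tightness also gives $SQh_k=\lambda_{\max}(S)Qh_k$. Thus $S$ acts as $\lambda_{\max}(S)$ on the range of $Q$, which is the range of $G$.
- Tightness of the first inequality in (9) gives $Sy=\mu y$ for $y=XHr_1\ne0$. Then $y=Gr_1/\mu$ lies in the range of $G$. Hence $\mu=\lambda_{\max}(S)$, and $S=\mu I_C$.
- Tightness of Cauchy–Schwarz in (9) makes every $r_j$ an eigenvector of $BH$. A matrix with an orthonormal eigenbasis is symmetric, so $BH=HB$. Hence $X^\top X=B^2/\mu$ commutes with $H$.

Conversely, suppose that $S=\mu I_C$, that $X$ has rank $d$, and that $X^\top X$ commutes with $H$. Then $d\le C$ and $Q^\top Q=I_d$, so $2f(Q)=\mu\operatorname{tr}(H)=\eta^{-1}$. The matrix $B$ is a polynomial in $X^\top X$, so it commutes with $H$, and $BH$ is symmetric positive definite. Finally, $G^\top G=\mu HB^2H=\mu(BH)^2$ gives $\|G\|_*=\sqrt\mu\,\operatorname{tr}(BH)$. Thus (12) holds. □
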